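# Anytime Lazy Search on a Lattice with Exponential Rewards: Between $n^{4/3}$ and $n^{5/3-a}$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy planners use a prior to decide which expensive evaluations to perform, but it is rarely known what the best planner can achieve with a given budget. We study this question on the directed planar lattice with independent exponential rewards. The optimal $n$-step path lies in a corridor of about $n^{5/3}$ vertices, and no planner that fixes its evaluations in advance can use fewer. We show that an adaptive planner can skip all but a polynomially small fraction of this corridor. It finds the exact optimum, with high probability, after $O(n^{5/3-a})$ evaluations, where $a>0$ is a small absolute constant. Every planner needs $\Omega(n^{4/3})$. After $Bn$ evaluations, the best achievable expected suboptimality is $O(nB^{-1-a})$, and it is $\Omega(nB^{-2})$ for $B$ up to a small multiple of $n^{1/3}$. The optimal Bayesian regret is $\Theta(n^2)$. We count evaluations only, and we do not determine the exact exponents.

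## I. Introduction

We study how the quality of a planned path depends on the number of expensive evaluations spent on it. Hou et al. [1] cast this as a Bayesian problem and proposed Posterior Sampling for Motion Planning (PSMP). Their regret bound becomes informative only after more steps than there are edges. A lazy planner is meant to finish long before that.

We focus on a lattice whose local rewards are independent and exponentially distributed. This is a standard model of a random environment, and it has been used for robot motion [8]. The prior already says roughly where the optimal path is: it stays within about $n^{2/3}$ of the straight line. Two questions remain. Can a planner find it with little more than the $n$ evaluations needed to verify it? Or must it evaluate essentially the whole corridor?

Both answers are no. The second is the more surprising, since the rewards are independent and evaluating one says nothing about any other. The surroundings of a region can nevertheless show that the optimal path is unlikely to enter it. A planner can use this to skip a small fraction of the lattice at every length scale, and the savings multiply. Each skip also risks an error, and these errors multiply too. Our key insight is:

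> Errors made at one scale can be corrected at a larger scale, where so few routes remain competitive that correction costs less than skipping saved.

We make the following contributions.

- On the exponential lattice, we show that PSMP finds the optimum with $O(n^{5/3}\log n)$ evaluations, and that nonadaptive planners need $\Theta(n^{5/3})$ (Section IV-A).
- On the same lattice, we give a planner that needs only $O(n^{5/3-a})$ evaluations. Its anytime version has optimal Bayesian regret up to a constant factor (Sections IV-B and IV-C).
- We prove lower bounds for all planners: $\Omega(n^{4/3})$ on this lattice, and $\Omega(n\log n)$ on the undirected grid in every dimension $d\ge2$ with exponential edge lengths (Section V).

## II. Related Work

### A. Guarantees for Lazy Search

LazySP [2] evaluates edges on the optimistically best path and is asymptotically optimal in a worst case over graphs [3]. Bayesian edge selectors approximate the best policy for finding a feasible path [4]. For independent arms, posterior sampling makes at most twice the optimal number of mistakes [5]. Other work approximates shortest paths from a few probes [6], or bounds suboptimality by the dispersion of a roadmap [7]. These results do not determine the optimal number of evaluations on a lattice.

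### B. Planning in Random Environments

Karp and Pearl [9] and Pemantle [10] analyze the cost of finding good paths in random trees, where different branches never meet. Ma and Karaman [8] use last passage percolation to relate a robot's reward to its sensing range. The fluctuation exponent $2/3$ was first proved by Johansson [11], for the Poisson version of our model. In that version, confining a path to a strip of width $B$ costs order $n/B$ [12]. We know of no earlier planner that improves polynomially on evaluating the corridor or the strip.

### C. Query Complexity of Percolation

The closest analogue is deciding whether critical percolation crosses an $n\times n$ box. The classical bounds have exponents $3/2$ and $7/4$ [13, 14]. The upper bound follows an interface between open and closed sites, which is not available here. Our alternation of errors and corrections is closer in spirit to hierarchical fault tolerance [15].

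The percolation lower bound uses an inequality of O'Donnell and Servedio [16], of which our Theorem 4 is an analogue. Our proofs of the lower bounds combine the change of measure used for bandits [17] with a rescaling of the weights, as in [18].

## III. Anytime Planning on a Random Lattice

The vertices are pairs $(x,s)$ with row $s\in\mathbb Z$ and position $x\in\mathbb Z+s/2$. A path steps from $(x,s)$ to $(x\pm\frac12,s+1)$. A world assigns every vertex an independent exponential reward of mean one. The reward of a path is the sum over its vertices, excluding the last. Splitting each vertex into an edge turns this into an edge-evaluation problem, with reward in place of negative length.

Let $W(u,v)$ be the largest reward of a path from $u$ to $v$. The optimal path is almost surely unique. When the rows are clear, we identify vertices with their positions. The start is $(0,0)$ and the goal is $(0,n)$, with $n$ even. Their optimal path is $\xi^*$ and its reward is $W_n$.

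A planner evaluates one vertex at a time, adaptively and possibly at random. It *holds* a path once it has evaluated all of that path's rewards. Let $\mathrm{Gap}(t)$ be $W_n$ minus the best reward held after $t$ evaluations, or $W_n$ if no path is held. The Bayesian regret, accumulated over evaluations, is
$$\mathrm{Regret}=\sum_{t\ge0}\mathbb E\,\mathrm{Gap}(t).$$

Throughout, $c$ and $C$ are positive constants that may change from line to line. We use three published facts about this model.

Call a pair $u,v$ that is $h$ rows apart *$\lambda$-regular* if
$$|W(u,v)-2h|\le 4|v-u|^2/h+\lambda h^{1/3}$$
and its optimal path stays within horizontal distance $\lambda h^{2/3}$ of the segment $uv$.

**Fact 1** (fluctuations; [19] and [20, Sec. 4], building on [21]). *Let $h\ge C$ be even, and fix intervals of length $h^{2/3}$ on rows $0$ and $h$. With probability at least $1-Ce^{-c\lambda}$, all pairs $u,v$ from these intervals with $|v-u|\le h/4$ are $\lambda$-regular. Moreover, for $0<\varepsilon\le1$,*
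$$P\big(W_n\ge(2+\varepsilon)n\big)\le C\exp(-c\,\varepsilon^{3/2}n).\tag{1}$$

In particular, $|\mathbb EW_h-2h|\le Ch^{1/3}$ and $\mathbb EW_h^2\le Ch^2$.

**Fact 2** (rays; [22, 23]). *Fix $|\sigma|\le1/4$. Almost surely, each vertex starts a unique infinite optimal path of asymptotic slope $\sigma$, called its ray, and any two rays merge. For $y$ on row $0$, let $Z(y)=W(y,q)-W(0,q)$, where $q$ lies on both rays. Then $Z$ is a random walk whose steps are differences of independent exponentials with rates $\varrho$ and $1-\varrho$. Here $\varrho=\frac12+O(|\sigma|)$ is bounded away from $0$ and $1$. After $s$ rows, a ray's displacement is within $\lambda s^{2/3}$ of $\sigma s$ with probability at least $1-Ce^{-c\lambda}$.*

**Fact 3** (coalescence; [24]). *Consider the optimal paths from $(y,0)$ to $(y,n)$ for $|y|\le n^{2/3}/2$. On any given row between $n/3$ and $2n/3$, they visit at most $C$ distinct vertices in expectation.*

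## IV. Multiscale Lazy Search

We first analyze two baselines and then construct a planner that improves on both bounds. Table I summarizes the results. Its first row holds because rewards are unbounded, so no unevaluated vertex can be ruled out with certainty.

**Table I.** Evaluations needed to hold $\xi^*$ with probability $3/4$.

| Planner | Evaluations |
|---|---|
| Any planner that also proves optimality | $\Theta(n^2)$ |
| Best nonadaptive planner | $\Theta(n^{5/3})$ |
| PSMP | $O(n^{5/3}\log n)$ |
| Multiscale lazy search (ours) | $O(n^{5/3-a})$ |
| Every planner | $\Omega(n^{4/3})$ |

### A. Searching the Corridor

In each episode, PSMP samples a world from the posterior and evaluates that world's optimal path.

**Proposition 1.** *(i) With probability at least $1-2n^{-10}$, PSMP holds $\xi^*$ after $Cn^{5/3}\log n$ evaluations. (ii) The smallest fixed set that contains $\xi^*$ with probability at least $3/4$ has $\Theta(n^{5/3})$ vertices.*

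*Proof.* (i) Given the history, a proposal has the same law as $\xi^*$. Let $q_k$ be the probability that $\xi^*$ is not yet held at episode $k$. Then $q_k$ is also the probability that this episode evaluates a new vertex, so $\sum_kq_k\le n^2$. Since $q_k$ is nonincreasing, $q_k\le n^{-10}$ for $k=n^{12}$. By Fact 1 and a union bound, the first $n^{12}$ proposals all lie within $Cn^{2/3}\log n$ of the axis, except with probability $n^{-10}$.

(ii) Fact 1 gives the upper bound. For the lower bound, let $v$ lie in the middle third of the rows. By translation invariance, the optimal path from $(y,0)$ to $(y,n)$ visits $v+(y,0)$ with probability $P(v\in\xi^*)$. Summing over $y$ and using Fact 3 gives $P(v\in\xi^*)\le Cn^{-2/3}$. The set must contain $cn$ such vertices of $\xi^*$ in expectation. ∎

### B. Thinning and Repairing Surveys

Our planner is built from routines that solve all short-range problems across a slab of $m$ rows. Let $I$ be a half-open interval of positions with integer endpoints.

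An **$(m,L)$-survey on $I$** is a randomized procedure with the following specification.

- It is told the slab's rewards outside $I$ for free, and it pays for evaluations inside $I$.
- It reports a path and a reward for each connected pair $u,v$ on rows $0$ and $m$ with $|v-u|\le L^3m^{2/3}$.
- For each interval $J$ of length $m^{2/3}$, with probability at least $1-e^{-L}$, all reports with $u\in J$ are the true optimal paths and rewards.

Let $\rho(m,L)$ be the infimum of those $\rho$ for which every $I$ has a survey of expected cost at most $\rho\,m|I|$. Evaluating everything shows that $\rho(m,L)\le1$. The free rewards will ultimately be supplied by sampling from the prior.

We build a survey of height $M=Km$ from surveys of its $K$ slabs of height $m$. Put
$$r=L^3m^{2/3},\qquad \Delta=L^7m^{1/3},\qquad D=9L^3M^{2/3}.$$
A *skeleton* is a sequence of positions $x_0,\dots,x_K$ on rows $0,m,\dots,M$ with $|x_i-x_{i-1}|\le r$. A *target* is a pair on rows $0$ and $M$ with displacement at most $8L^3M^{2/3}$. Divide the positions into *blocks* of width $\lfloor r\rfloor$. For a block $b$, let $b^+$ consist of $b$ and two more blocks on each side.

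---

**Algorithm 1.** Combining surveys on $I$.

*Thin mode:* $\mathcal S$ is the single slab $K/2+1$, $\mathcal F$ is all other slabs, and $L'=L$.

*Repair mode:* $\mathcal F$ and $\mathcal S$ both contain all slabs, and $L'=4L$.

1. Run an $(m,L)$-survey on $I$ in each slab of $\mathcal F$. Clip the reported rewards to $[2m-\Delta,\,2m+\Delta]$.
2. For $i\in\mathcal S$, define the *$i$-score* of a skeleton as $2m$ plus its clipped reports in all slabs other than $i$. *Mark* block $b$ in slab $i$ if some skeleton satisfies all of the following:
   - $x_{i-1}\in b$;
   - $(x_0,x_K)$ is a target, and both positions are within $D$ of $x_{i-1}$;
   - its $i$-score is within $10\Delta$ of the best among skeletons with these endpoints.
3. For each marked block $b$, form a world in its slab that is true on $b^+$ and freshly sampled elsewhere. Run an $(m,L')$-survey on $I\cap b^+$ in that world.
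4. For each target, report the best concatenation of paths along a skeleton that enters every slab of $\mathcal S$ through a marked block. Use that block's report from step 3 in the slabs of $\mathcal S$, and the report from step 1 in the others.

All runs use independent randomness.

---

Thin mode saves evaluations but loses confidence. Repair mode restores confidence at a small extra cost.

**Lemma 1.** *Let $L,K,m$ be powers of two, with $L$ sufficiently large, $L^{200}\le K\le L^{4000}$ and $m\ge L^{10}$. Then*
$$\rho(Km,L/2)\le\Big(1-\frac1{2K}\Big)\rho(m,L),\tag{2}$$
$$\rho(Km,2L)\le\rho(m,L)+K^{-1/8}\rho(m,4L).\tag{3}$$

*Proof.* See Appendices A and B. ∎

For a common value of $K$, repair costs more than thinning saves. We therefore repair at a much larger ratio than we thin.

**Lemma 2.** *There are constants $\delta\in(0,1/96]$ and $L_0$ such that, for all powers of two $M\ge2$ and $L\ge L_0$,*
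$$\rho(M,L)\le e^{C\log^2L}\,M^{-\delta}.$$

*Proof.* Take a large power of two $L_0$, and set
$$L_i=2^iL_0,\qquad K_i=L_i^{4000},\qquad K_*=L_1^{200},\qquad \theta=\frac1{8K_*}.$$
For large $L_0$ we have $4K_0^{-1/16}\le\theta$. Choose $\delta\le1/96$ so small that
$$K_*^{\delta}K_0^{2\delta}(1-4\theta)(1+\theta)\le1.\tag{4}$$
Define $A_0=K_*^{2\delta}$ and $A_{i+1}=(1+\theta)K_i^{2\delta}A_i$, so that $\log A_i\le C\log^2L_i$. We prove $\rho(M,L_i)\le A_iM^{-\delta}$ for all $i$ at once, by induction on $M$.

*Level $L_0$.* If $M\le K_*^2$, the claim follows from $\rho\le1$. Otherwise, (2) with $L=L_1$ and $K=K_*$, followed by (4), gives
$$\rho(M,L_0)\le(1-4\theta)A_1K_*^{\delta}M^{-\delta}\le A_0M^{-\delta}.$$

*Level $L_{i+1}$.* If $M\le K_i^2$, the claim again follows from $\rho\le1$. Otherwise, (3) with $L=L_i$ and $K=K_i$ gives
$$\rho(M,L_{i+1})\le\big(A_i+K_i^{-1/8}A_{i+2}\big)K_i^{\delta}M^{-\delta}.$$
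Since $K_{i+1}\le K_i^2$, we have $A_{i+2}\le4K_i^{6\delta}A_i$. The bracket is therefore at most $(1+4K_i^{-1/16})A_i\le(1+\theta)A_i$, which completes the induction. ∎

### C. Exact and Anytime Guarantees

We will use a direct consequence of regularity, together with the fact that subpaths of optimal paths are optimal.

**Slope rule.** If the endpoints of an optimal path are $h$ rows apart and $\lambda$-regular, then its average slope over any subinterval of at least $h/2$ rows is within $4\lambda h^{-1/3}$ of its overall slope.

**Theorem 1.** *There is an absolute constant $a>0$ such that, on the exponential lattice, some planner makes at most $Cn^{5/3-a}$ evaluations and holds $\xi^*$ with probability at least $1-Cn^{-10}$.*

*Proof.* We may assume that $n$ is large. Choose powers of two $m\in(\sqrt n/2,\sqrt n]$ and $L\in[\log^2n,2\log^2n)$. Let $I$ be centered at $0$ with half-width $\lceil L^2n^{2/3}\rceil+1$. Form a hybrid world that is true on $I$ and sampled from the prior elsewhere.

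In this world, run $(m,L)$-surveys on $I$ in $\lfloor n/m\rfloor$ consecutive slabs, and evaluate the leftover rows of $I$ in full. Return the best concatenation from start to goal, and evaluate it.

By a union bound, both of the following hold except with probability $n^{-11}$:

- Every report starting within distance $n$ of the axis is correct.
- In both worlds, every pair in this range that has slope at most $1/4$ and lies on even rows at least $m$ apart is $L^2$-regular.

The optimal paths of both worlds then lie in $I$, where the worlds agree, so they coincide. Each slab lies in a nested chain of time intervals with even endpoints and lengths $m,2m,4m,\dots,n$, where the last ratio is at most two. Applying the slope rule down the chain shows that $\xi^*$ crosses the slab with displacement at most $CL^2m^{2/3}\le L^3m^{2/3}$. Every piece of $\xi^*$ is therefore reported, and $\xi^*$ is returned.

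The numbers of distinct evaluations in the slabs are independent and lie in $[0,m|I|]$. By Lemma 2, their means are at most $n^{-\delta/3}m|I|$. By Hoeffding's inequality, their sum exceeds $2n^{1-\delta/3}|I|$ with probability at most $\exp(-cn^{1/3})$. The planner stops if that happens. The leftover rows cost at most $\sqrt n\,|I|$, so $a=\delta/4$ suffices. ∎

**Theorem 2.** *On the exponential lattice, one planner that does not know its budget satisfies*
$$\mathbb E\,\mathrm{Gap}(Bn)\le CnB^{-1-a}\qquad\text{for all }B\ge1.$$
*Its regret is $O(n^2)$, and every planner has regret $\Omega(n^2)$.*

*Proof.* Run stages $h=2,4,8,\dots$ while $h\le n$. Stage $h$ cuts the axis into $\lfloor n/h\rfloor$ pieces of even length in $[h,2h)$. It applies Theorem 1 to each piece and evaluates the concatenation, using an arbitrary path wherever a run stops early. After the last stage, evaluate all remaining vertices.

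The stages up to $h$ cost at most $Cnh^{2/3-a}$ in total. By Cauchy–Schwarz, failure on a piece loses at most $Ch^{-4}$ in expectation. A piece of length $h'$ thus earns at least $2h'-Ch^{1/3}$ in expectation, and the expected gap after stage $h$ is at most $Cnh^{-2/3}$.

There are three cases at budget $Bn$.

- If no stage is complete, then $B\le C$, and the expected gap is at most $Cn$.
- If the last completed stage $h$ is not the final one, then $B\le Ch^{2/3-a}$. Hence $h^{-2/3}\le CB^{-1-a}$.
- The final stage has a single piece. After it the expected gap is at most $Cn^{-4}$, and the gap is zero once $B\ge n$.

Summing over budgets gives regret $O(n^2)$. Conversely, no planner holds a path before $n$ evaluations, and $\mathbb EW_n\ge n$. ∎

## V. Lower Bounds

A planner that finds a very good path has also gathered evidence that its environment is not slightly worse than the prior says. Gathering this evidence takes many evaluations.

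**Lemma 3.** *Let $P$ and $P'$ be product priors whose marginals satisfy $\mathrm{KL}(P_e\|P'_e)\le\kappa$. Suppose that under $P$, a planner holds a path of a specified quality after $t$ evaluations with probability $q$. Suppose that under $P'$, such a path exists with probability at most $q'$. Then*
$$t\kappa\ge q\log(1/q')-\log2.$$

*Proof.* By the chain rule, the two laws of the history have divergence at most $t\kappa$. Holding such a path is an event of the history, and it has probability at most $q'$ under $P'$. Apply the data processing inequality to its indicator. ∎

**Theorem 3.** *On the exponential lattice, for every planner and every $1\le B\le cn^{1/3}$,*
$$P\big(\mathrm{Gap}(Bn)\ge cnB^{-2}\big)\ge\tfrac12.$$
*In particular, holding $\xi^*$ with probability above $1/2$ takes $\Omega(n^{4/3})$ evaluations.*

*Proof.* Let $\varepsilon=c_1B^{-2}$ with $c_1\le1/2$, and put $y=\varepsilon^{3/2}n$. Let $P'$ multiply every reward by $1-\varepsilon$, so that $\kappa\le2\varepsilon^2$. Consider paths of reward at least $(2-\varepsilon)n$. Since $(2-\varepsilon)/(1-\varepsilon)\ge2+\varepsilon$, inequality (1) gives $q'\le C_0e^{-c_0y}$. Lemma 3 yields
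$$q\,(c_0y-\log C_0)\le2Bn\varepsilon^2+\log2=2\sqrt{c_1}\,y+\log2.$$
Choose $c_1$ so that $2\sqrt{c_1}\le c_0/8$. If $B\le cn^{1/3}$ for a small enough $c$, then $y$ is large and $q\le1/4$. Fact 1 with $\lambda=y^{2/3}/2$ gives $W_n\ge(2-\varepsilon/2)n$ with probability at least $3/4$. The gap is therefore at least $\varepsilon n/2$ with probability at least $1/2$. ∎

The same argument applies to shortest paths on arbitrary graphs.

**Theorem 4.** *Consider any graph with independent exponential edge lengths of arbitrary means. Let the shortest start–goal distance have mean $\mu$ and variance $s^2$. A planner that holds the shortest path with probability at least $1/2$ needs at least $\mu^2/(1600s^2)$ evaluations.*

*Proof.* Put $\varepsilon=40s/\mu$. The claim is trivial if $\varepsilon>1$. Otherwise, let $P'$ multiply all lengths by $1+\varepsilon$, so that $\kappa\le\varepsilon^2/2$. Consider paths of length at most $\mu+2s$. Chebyshev's inequality gives $q\ge1/4$. It also gives $q'\le1/324$, because $(\mu+2s)/(1+\varepsilon)\le\mu-18s$. Lemma 3 now gives $t\varepsilon^2\ge1$. ∎

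On the undirected grid $\mathbb Z^d$ with unit means and fixed $d\ge2$, endpoints at distance $n$ have $\mu\ge cn$ [25] and $s^2\le Cn/\log n$ [26]. Every planner there needs $\Omega(n\log n)$ evaluations.

## VI. Discussion and Future Work

On the exponential lattice, finding the optimal path is polynomially harder than verifying a path. It is also polynomially easier than evaluating the region where the prior says that path lies. Adaptivity therefore helps by a polynomial factor even when the prior has no correlations.

Our bounds do not meet. They place the exponent for exact search in $[4/3,5/3)$, and the constant $a$ from our proof is far too small to matter in practice. We also do not know whether PSMP itself beats the exponent $5/3$.

The upper bound relies on sharp fluctuation estimates for an exactly solvable model. Extending it to binary collisions on undirected roadmaps would require analogues of Fact 1 and of Lemma 4 below.

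## Appendix

### A. Competitive Vertices Are Rare

We bound the probability that a fixed vertex lies on a nearly optimal path for some pair of distant endpoints. The comparison with rays is a standard technique, used for exactly optimal paths in [27].

**Lemma 4.** *Let $2\le s_0\le s,s'\le M$, $H\ge M^{2/3}$ and $1\le\eta\le M^{1/3}$, and let $o=(0,0)$. Consider the event that*
$$W(u,o)+W(o,v)\ge W(u,v)-\eta\tag{5}$$
*for some $u$ on row $-s$ and $v$ on row $s'$, both connected to $o$, with $|u|,|v|\le H$. Its probability is at most*
$$C\sqrt{\eta H/s_0}+C\exp(-cH/M^{2/3}).$$

*Proof.* Put $\sigma=8H/s_0$. The bound is trivial if $\sigma>1/4$, so assume otherwise. Let $N=\lceil\eta/\sigma\rceil$. Then $N\le2\eta/\sigma$ and $N+\frac12\le2H$.

By Fact 2, except with probability $C\exp(-cH/M^{2/3})$, the ray of slope $-\sigma$ from $(N,0)$ reaches row $s'$ at a position at most $N-\sigma s'+H\le-H$. Rays cannot cross, so the rays from all $(y,0)$ with $0\le y\le N$ are then also at positions at most $-H$ on that row.

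Each of these rays therefore meets the optimal path from $o$ to $v$. Exchanging the two paths at a common vertex gives
$$W(y,v)-W(o,v)\ge Z^+(y),\qquad0\le y\le N,$$
simultaneously for all $|v|\le H$. Here $Z^+$ is the random walk of Fact 2.

Now suppose that the optimal path from $u$ enters $o$ from $(j,-1)$, where $j=\pm\frac12$. Write $\overline W$ for the optimal reward with the last vertex included. Apply the same argument in reversed time, starting from row $-1$. Since $\sigma(s-1)\ge4H$, we obtain, with the same bound on the exceptional probability,
$$\overline W\big(u,(j+y,-1)\big)-\overline W\big(u,(j,-1)\big)\ge Z_j^-(y),\qquad0\le y\le N.$$
For each fixed $j$, the walk $Z^-_j$ depends only on negative rows. It is therefore independent of $Z^+$.

Compare (5) with the path through $(j+y,-1)$ and $(y,0)$. For one of the two values of $j$, this gives
$$Z^+(y)+Z_j^-(y)\le\eta\qquad\text{for all }0\le y\le N.$$
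The steps of this walk have mean $O(\sigma)$, variance bounded below and bounded third absolute moment. After centering, the walk stays below $\eta+C\sigma N\le C\eta$.

A centered walk with these moment bounds stays below $x\ge0$ for $N$ steps with probability at most $C(1+x)/\sqrt N$. This follows from the Berry–Esseen theorem for maxima [28]. The probability in our case is at most $C\eta/\sqrt N\le C\sqrt{\eta\sigma}$. ∎

### B. Proof of Lemma 1

All estimates below hold for sufficiently large $L$, uniformly in $m$ and $I$. We repeatedly use that $K$ is at most a fixed power of $L$.

**The good event.** Fix a position $z$. Call a position *near* if it is within $K^2m^{2/3}$ of $z$. Let $\mathcal G_z$ be the event that both of the following hold.

- (a) In each dyadic sub-slab of height $h\in\{m,2m,\dots,M\}$, every crossing pair with a near start and displacement at most $8L^3h^{2/3}$ is $L^2$-regular.
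- (b) At most two runs in step 1 make an error on a pair with a near start.

Since $m\ge L^{10}$, the displacements in (a) are at most $h/4$. The pairs are covered by $L^C$ pairs of intervals as in Fact 1, so (a) fails with probability at most $L^Ce^{-cL^2}$.

Each run in step 1 errs on a near start with probability at most $3K^2e^{-L}$. These runs are independent, so (b) fails with probability at most $(3K^3e^{-L})^3$. Therefore
$$P(\mathcal G_z^c)\le\tfrac12e^{-2L}.\tag{6}$$

**Optimal paths follow skeletons.** Assume $\mathcal G_z$, and take a target that starts within $2D$ of $z$. By (a) with $h=M$, its optimal path stays within horizontal distance $D$ of both endpoints, so it stays near.

Apply the slope rule successively to dyadic halves. Across a sub-slab of height $h$, the absolute slope of the path is at most
$$8L^3M^{-1/3}+16L^2h^{-1/3}.$$
For $h\le M/2$ this is at most $8L^3h^{-1/3}$, so (a) applies again and the induction continues. At $h=m$ it is at most $L^3m^{-1/3}$. The positions of the optimal path on rows $0,m,\dots,M$ therefore form a skeleton.

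**Scores are accurate.** Define the *value* of a skeleton as $\sum_iW(x_{i-1},x_i)$. Every skeleton that starts within $2D$ of $z$ stays near. By (a), in each slab,
$$|W(u,v)-2m|\le\Delta\qquad\text{whenever }u\text{ is near and }|v-u|\le2r.\tag{7}$$
Clipping therefore leaves correct reports unchanged. An erroneous report is off by at most $2\Delta$, and the omitted slab is off by at most $\Delta$. By (b),
$$|\,i\text{-score}-\text{value}\,|\le5\Delta.\tag{8}$$
The skeleton of the optimal path has the largest value, so its $i$-score is within $10\Delta$ of the best. It therefore enters every slab of $\mathcal S$ through a marked block.

**Correctness.** For the analysis, imagine that step 3 is run on every block, marked or not. Fix a block $b$, and consider the pairs with $u\in b$ and $|v-u|\le r$.

The world formed in step 3 has the prior law. Its survey is therefore correct for that world on all these pairs, except with probability $L^3e^{-L'}$. Except with probability $L^Ce^{-cL^2}$, all these pairs are also $L^2$-regular in both that world and the true one. Their optimal paths then lie in $b^+$, where the two worlds agree, so the reports are correct for the true world.

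The slabs have at most $K^3$ blocks in total that contain a near position. Hence step 3 is correct on all of them, except with probability
$$2K^3L^3e^{-L'}.\tag{9}$$

Now let $J$ be an interval of length $M^{2/3}$ and take $z\in J$. Suppose that $\mathcal G_z$ holds and that all reports with near starts used in step 4 are correct. For every target starting in $J$, step 4 then compares true values over a set of skeletons that contains the optimal one. Its output is correct.

In repair mode, step 4 uses only the reports from step 3, and $L'=4L$. By (6) and (9), the error probability is at most $e^{-2L}$. The result is an $(M,2L)$-survey.

In thin mode, $L'=L$, and we also need step 1 to make no error on a near start. This adds $3K^3e^{-L}$, and the total is at most $e^{-L/2}$. The result is an $(M,L/2)$-survey.

**Few blocks are marked.** Let $2\le i\le K$ and $k_i=\min(i-1,K-i+1)$. Let $z$ be the left endpoint of a block, viewed as a vertex on row $(i-1)m$.

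Suppose that $\mathcal G_z$ holds and that the block is marked in slab $i$. By (8), the skeleton responsible for the mark has value at least $W(x_0,x_K)-20\Delta$. By (7), replacing $x_{i-1}$ with $z$ loses at most $4\Delta$. Thus
$$W(x_0,z)+W(z,x_K)\ge W(x_0,x_K)-24\Delta,$$
and both endpoints are within $2D$ of $z$.

Apply Lemma 4 with $\eta=24\Delta\le M^{1/3}$, $H=2D$ and $s_0=k_im$. Here $\eta H=CL^{10}K^{2/3}m$. The exponentially small terms in Lemma 4 and in (6) can be absorbed into the main term. Each block of slab $i$ is therefore marked with probability at most
$$p_i=CL^5K^{1/3}k_i^{-1/2}.$$
Set $p_1=1$. Since $L^5\le K^{1/40}$,
$$5p_{K/2+1}\le\tfrac12,\qquad 5\sum_{i=1}^Kp_i\le CL^5K^{5/6}\le K^{7/8}.\tag{10}$$

**Cost.** The marks in slab $i$ depend only on the rewards and runs of the other slabs. A run of step 3 in slab $i$ depends only on that slab's rewards and on fresh randomness, provided we charge it again for any vertex already evaluated. Its cost is therefore independent of whether its block is marked.

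Each position lies in five of the sets $b^+$. The expected cost of Algorithm 1 is thus at most
$$\Big(|\mathcal F|\,\rho(m,L)+5\sum_{i\in\mathcal S}p_i\,\rho(m,L')\Big)m|I|,$$
up to an arbitrarily small slack from the infima. Dividing by $Km|I|$ and applying (10) gives (2) in thin mode and (3) in repair mode. ∎
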